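# Poisson Learning: Convergence of the Random Walk Iteration by Expanding One Square

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the theorem of Calder, Cook, Thorpe and Slepčev that underlies *Poisson learning*: centered random walk sums obey a simple iteration and converge to the unique mean-zero solution of a graph Poisson equation. The proof expands one square and follows the resulting relation along paths. It yields existence, uniqueness and convergence together. It uses no limit theorem for Markov chains, no eigenvalues, no maximum principle, and no strictly positive power of the transition matrix. The variational characterization of the solution follows, and the same argument applies to balanced directed graphs.

## 1. Introduction

Graph-based semi-supervised learning extends a few known labels to a whole data set along the edges of a similarity graph. The classical method is harmonic extension (Zhu et al., 2003), which becomes nearly constant when labels are scarce (Nadler et al., 2009). Poisson learning (Calder et al., 2020) treats the labels as sources in a Poisson equation instead. Its continuum limit was established by Bungert et al. (2024), and variants of the algorithm were studied by Bozorgnia (2024).

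The method and its algorithm rest on Theorem 2.1 of Calder et al. (2020), which identifies the solution with a limit of random walk sums. The original proof derives a recursion for a Green's function and then quotes the convergence theorem for aperiodic Markov chains. Solvability of the equation comes from a separate variational theorem. That theorem is proved for all $p$-Laplacians with $p>1$, using a Poincaré inequality, a minimizing sequence and a stability estimate.

Two more direct routes are known. The closest work is Javaheri (2026, Proposition 3.2 and Theorem 3.3), which treats the same iteration on unweighted graphs by an argument that extends to weights. A maximum principle controls the eigenvalue $1$, the spectral characterization of bipartite graphs excludes $-1$, and the spectral theorem gives convergence. The other route goes back to Markov and is surveyed by Biswas (2022). One first constructs paths of a single common length between all pairs of vertices, using either a lemma on additive semigroups or, for undirected graphs, an odd cycle and backtracking (Javaheri, 2026, Remark 3.5). One then proves a contraction estimate for that power of the transition matrix and passes to the remaining powers.

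Both routes spend their effort on producing a strict contraction. We show that this step can be omitted. It suffices that a sum of squares is nonincreasing, because its decrements then tend to zero, and each decrement is a sum of nonnegative terms indexed by the edges. Connectedness and aperiodicity are each used once, directly from their definitions. Besides the Markov property, we use three facts:

- a nonnegative nonincreasing sequence converges;
- a subgroup of $\mathbb Z$ whose elements have greatest common divisor $1$ is $\mathbb Z$;
- an injective linear map of a finite-dimensional space to itself is onto.

The ingredients are classical. Our identity is the variance identity of Mihail (1989) and Fill (1991), who used it to obtain contraction rates. Rényi (1961) proved convergence of Markov chains from a monotone functional. Comparing a chain with its own time shifts is the theme of the zero-two law (Ornstein & Sucheston, 1970), and the use of a group of periods is familiar from Choquet & Deny (1960). The closing linear algebra is standard and also appears in Javaheri (2026). Our contribution is the way these are combined in the proof of Lemma 2.2. We have not seen that argument elsewhere, although the statement of the lemma is well known.

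Section 2 states the results, with the random walk theorem in Section 2.1 and its variational consequence in Section 2.2. Section 3 concludes. Complete proofs are in Appendix A.

## 2. Poisson learning

Consider a graph with vertex set $X=\{x_1,\dots,x_n\}$ and weights $w_{ij}=w_{ji}\ge 0$, with loops allowed. The degrees $d_i=\sum_j w_{ij}$ are assumed positive, so that the random walk is defined. A *path of length $r$* is a sequence $x_{i_0},\dots,x_{i_r}$, possibly with repetitions, such that $w_{i_{s-1}i_s}>0$ for $1\le s\le r$. The graph is *connected* if there is a path from every vertex to every other.

The vertices $x_1,\dots,x_m$ carry labels $y_1,\dots,y_m\in\mathbb R^k$ with average $\bar y$. They define the source
$$f(x_i)=\sum_{j=1}^m (y_j-\bar y)\delta_{ij},$$
which satisfies $\sum_i f(x_i)=0$. Poisson learning solves
$$\mathcal Lu(x_i):=\sum_{j=1}^n w_{ij}\big(u(x_i)-u(x_j)\big)=f(x_i),\qquad i=1,\dots,n, \tag{2.1}$$
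in the space
$$\ell^2_0(X)=\Big\{u:X\to\mathbb R^k \ :\ \sum_{i=1}^n d_iu(x_i)=0\Big\}.$$

### 2.1. Random walk interpretation

Write $X^x_0,X^x_1,\dots$ for the Markov chain that starts at $x$ and steps from $x_i$ to $x_j$ with probability $w_{ij}/d_i$. It is *aperiodic* if, for each $i$, the lengths of the paths from $x_i$ to itself have greatest common divisor $1$. Start a walker at each labeled vertex, and let it deposit its centered label at every vertex it visits. The expected deposit up to time $T$, per unit degree, is
$$u_T(x_i)=\mathbb E\Bigg[\sum_{t=0}^T\frac1{d_i}\sum_{j=1}^m (y_j-\bar y)\,\mathbf 1_{\{X^{x_j}_t=x_i\}}\Bigg].$$

**Theorem 2.1** (Calder et al., 2020, Theorem 2.1). *For all $T\ge0$ and all $i$,*
$$u_{T+1}(x_i)=u_T(x_i)+d_i^{-1}\big(f(x_i)-\mathcal Lu_T(x_i)\big). \tag{2.2}$$
*Suppose also that the graph is connected and the walk is aperiodic. Then (2.1) has exactly one solution $u\in\ell^2_0(X)$, and $u_T\to u$ as $T\to\infty$.*

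To describe the proof, set
$$Pv(x_i)=\frac1{d_i}\sum_{j=1}^n w_{ij}v(x_j),\qquad \|v\|^2=\sum_{i=1}^n d_i|v(x_i)|^2 .$$
Then $\mathcal Lv(x_i)=d_i(v-Pv)(x_i)$. Since $\sum_i w_{ij}=d_j$, we have $\sum_i d_iPv(x_i)=\sum_j d_jv(x_j)$, so $P$ maps $\ell^2_0(X)$ to itself. The theorem reduces to the following statement.

**Lemma 2.2.** *If the graph is connected and the walk is aperiodic, then $P^tv\to0$ as $t\to\infty$ for every $v\in\ell^2_0(X)$.*

The idea is that $\|v\|^2-\|Pv\|^2$ measures how far the new value at each vertex is from the old values at its neighbors. For large $t$, therefore, a step in time has almost the same effect on $P^tv$ as a step along an edge. A closed path returns to its starting vertex, so aperiodicity forces steps in time to have almost no effect. The same then holds for steps along edges, and $P^tv$ is almost constant.

**Remark 2.3** (Directed graphs). Suppose that the weights are not symmetric but are *balanced*, meaning $\sum_jw_{ij}=\sum_jw_{ji}=d_i$. Keep the same walk, and define $P$ and $\mathcal L$ with $w_{ji}$ in place of $w_{ij}$. Theorem 2.1 then holds with the same proof. Indeed, Lemma 2.2 uses symmetry only through balance, and reversing all edges preserves balance, connectedness and aperiodicity.

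In this setting $P$ need not be self-adjoint, and it need not strictly decrease the norm on $\ell^2_0(X)$. For example, let the nonzero weights be $w_{12}=2$ and $w_{21}=w_{23}=w_{31}=1$. This graph is balanced, connected and aperiodic. The mean-zero function $v=(3,-2,-2)$ has $Pv=(-2,3,-2)$, so $\|Pv\|=\|v\|$. Thus the proof does not depend on an implicit one-step contraction.

**Remark 2.4** (Rates). Theorem 2.1 asserts no rate, but a geometric one follows. Applying Lemma 2.2 to a basis gives an $N\geq 1$ such that $P^N$ has operator norm at most $\frac12$ on $\ell^2_0(X)$. Equations (A.1) and (A.4) below then give
$$\|u_T-u\|\le 2^{-\lfloor (T+1)/N\rfloor}\|u\|.$$
The spectral proof also identifies the optimal rate, which ours does not.

### 2.2. Variational interpretation

The energy associated with (2.1) is
$$E(u)=\frac14\sum_{i,j=1}^n w_{ij}|u(x_i)-u(x_j)|^2-\sum_{j=1}^m (y_j-\bar y)\cdot u(x_j).$$
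Calder et al. obtain the solution of (2.1) by minimizing $E$. Our proof of Theorem 2.1 produces the solution itself, so the implication can be reversed.

**Corollary 2.5** (Calder et al., 2020, Theorem 2.3). *On a connected graph, $E$ has exactly one minimizer in $\ell^2_0(X)$, and this minimizer solves (2.1).*

## 3. Conclusion

The convergence theorem for Poisson learning, including existence and uniqueness of the limit, follows from one quadratic identity. Following that identity along paths replaces both the eigenvalue analysis of the spectral proof and the positive-power estimate of Markov's proof. Because it asks only that in-degrees equal out-degrees, the argument also covers balanced directed graphs.

## Appendix A. Proofs

### A.1. Proofs for Section 2.1

For sequences in $\mathbb R^k$ defined for all large $t$, write $a_t\sim b_t$ if $a_t-b_t\to0$ as $t\to\infty$.

*Proof of Lemma 2.2.* Expanding the square gives
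$$\sum_{i,j=1}^n w_{ij}|Pv(x_i)-v(x_j)|^2=\|Pv\|^2-2\|Pv\|^2+\|v\|^2=\|v\|^2-\|Pv\|^2. \tag{A.1}$$
Apply this to $v_t=P^tv$. The sequence $\|v_t\|^2$ is nonnegative and nonincreasing, so its decrements tend to zero. Hence $v_{t+1}(x_i)\sim v_t(x_j)$ whenever $w_{ij}>0$. Using this once for each edge of a path, we get
$$v_{t+r}(x_i)\sim v_t(x_j)\quad\text{if there is a path of length $r$ from $x_i$ to $x_j$.} \tag{A.2}$$

Fix $i$. The integers $r$ with $v_{t+r}(x_i)\sim v_t(x_i)$ form a subgroup of $\mathbb Z$, because $\sim$ is an equivalence relation preserved by shifts of $t$. By (A.2), this subgroup contains the length of every path from $x_i$ to itself. By aperiodicity it is all of $\mathbb Z$.

We may therefore drop the shift $r$ in (A.2), and connectedness gives $v_t(x_i)\sim v_t(x_j)$ for every $j$. Averaging over $j$ and using $v_t\in\ell^2_0(X)$, we conclude that
$$v_t(x_i)\sim\frac{\sum_j d_jv_t(x_j)}{\sum_j d_j}=0. \qquad\square$$

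*Proof of Theorem 2.1.* By definition $u_T=g_0+\dots+g_T$, where
$$g_t(x_i)=\frac1{d_i}\sum_{j=1}^m(y_j-\bar y)\,\mathbb P(X_t^{x_j}=x_i).$$
In particular $g_0(x_i)=f(x_i)/d_i$, so $g_0\in\ell^2_0(X)$. Conditioning on the position at time $t$ gives
$$d_ig_{t+1}(x_i)=\sum_{l=1}^n \frac{w_{li}}{d_l}\,d_lg_t(x_l)=d_iPg_t(x_i).$$
Therefore
$$u_T=\sum_{t=0}^TP^tg_0. \tag{A.3}$$
It follows that $u_{T+1}=g_0+Pu_T=u_T+g_0-(I-P)u_T$, which is (2.2).

Now assume connectedness and aperiodicity. By Lemma 2.2, the only fixed point of $P$ in $\ell^2_0(X)$ is $0$. So $I-P$ is injective on this finite-dimensional space, and hence bijective. Equation (2.1) reads $(I-P)u=g_0$, and thus has exactly one solution $u\in\ell^2_0(X)$. Substituting $g_0=u-Pu$ makes (A.3) telescope to
$$u_T=u-P^{T+1}u, \tag{A.4}$$
which tends to $u$ by Lemma 2.2. $\square$

### A.2. Proofs for Section 2.2

*Proof of Corollary 2.5.* Replace each $w_{ii}$ by $w_{ii}+d_i$. This makes the walk aperiodic and doubles every degree, leaving $\mathcal L$, $E$ and $\ell^2_0(X)$ unchanged. Theorem 2.1 therefore provides a solution $u\in\ell^2_0(X)$ of (2.1). For $v\in\ell^2_0(X)$, expanding the square and using $w_{ij}=w_{ji}$ gives
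$$E(u+v)-E(u)=\sum_{i=1}^n\big(\mathcal Lu(x_i)-f(x_i)\big)\cdot v(x_i)+\frac14\sum_{i,j=1}^nw_{ij}|v(x_i)-v(x_j)|^2 .$$
The first sum is zero. By connectedness, the second is positive unless $v$ is constant, and the only constant in $\ell^2_0(X)$ is $0$. Hence $u$ is the unique minimizer. $\square$
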